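\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\Gt}{\widetilde{G}}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf A Short Proof of Posterior Consistency for\\
Multiple Distribution-Distribution Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the posterior consistency theorems of Nguyen, Ni and
Mueller for regression with sliced Wasserstein barycenters. The idea is to
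take a weak limit of the joint empirical measure of the observations and their
fitted barycenters. The limit is still carried by barycenters, and uniqueness
identifies it. It follows that the generalized posterior concentrates on the
risk minimizers along every data sequence whose empirical measure converges
weakly to the true model. This one argument covers both exactly observed and
sampled distributions, under the original assumptions. It needs no modulus of
continuity for the loss, no covering of the parameter space and no analysis of
a plug-in error. We also derive the sample complexity bound for the
generalized likelihood, with a smaller constant, from the variance of a
binomial proportion.
\end{abstract}

\noindent{\it Keywords:} Generalized Bayes, Sliced Wasserstein Barycenter,
Weak Convergence, Empirical Measure

\section{Introduction}
\label{sec:introduction}

We present a short proof of posterior consistency for \emph{multiple
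multivariate distribution-distribution regression} (MDDR). In this model, due
to \citet{nnm}, several distribution-valued predictors are mapped into the
space of the response and averaged by a sliced Wasserstein barycenter (SWB).
The sliced Wasserstein (SW) distance from that average to the response defines
the loss in a generalized Bayes update \citep{bissiri}. The main theoretical
result of \citet{nnm} is that the posterior concentrates almost surely on the
set of risk minimizers. Their Theorem~2 proves this for exactly observed
distributions, and their Theorem~3 for distributions observed through samples
whose size grows at an arbitrary rate. We prove both at full strength. For
completeness we also prove their Theorem~1, on the sample complexity of the
likelihood.

The original proof establishes continuity of the SWB, deduces a modulus of
continuity for the loss, obtains a uniform law of large numbers from a finite
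net, and bounds a ratio of posterior masses. Sampled distributions then
require a second argument. A worst-case plug-in error is introduced, assumed
measurable, and shown to vanish by contradiction, after which the ratio bound
is applied again. We instead regard a parameter, an observation and its fitted
barycenter as one point of a compact set. The empirical risk is the integral
of a \emph{fixed} continuous function against an empirical measure on that
set, and this measure has only one possible limit. The argument does not
depend on how the observations were produced, so the sampled case needs no
further analysis of the barycenter.

General consistency theorems do not supply this step. \citet{miller} gives
deterministic criteria for generalized posteriors, but they take convergence
of the empirical risks as a hypothesis. For losses defined by an inner
minimization, the usual way to check such a hypothesis combines the maximum
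theorem of \citet{berge} with the uniform law of \citet{jennrich}; see the
discussion in \citet{aswani}. That route handles exact observations, and it is
essentially the one written out by \citet{nnm}. It does not directly handle
samples, where the law of the data changes with the number of units and the
fitted distribution can jump as the parameter moves
(Remark~\ref{remark:jump}). The only earlier proof of the sampled case that we
know is the original one.

Our tools are classical, and the contribution is their combination. Deducing a
strong law from a deterministic statement about converging measures is the
approach of \citet{dupacova} in stochastic optimization, and of
\citet{legouic} and \citet{evans} for barycenters. Identifying the limit of
joint laws through uniqueness is the Young measure argument familiar from the
stability of optimal transport \citep[Chapter~5]{villani}. The ratio bound for
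posterior masses goes back at least to \citet{schwartz} and \citet{berk}.
Finally, our probabilistic step is the argument of \citet{varadarajan},
adapted to triangular arrays by Hoeffding's inequality and the Borel--Cantelli
lemma. \citet{nnm} apply the same two tools to their plug-in error.

Section~\ref{sec:background} recalls the SW distance and lists the textbook
facts that we use. Section~\ref{sec:MDDR} describes the model and states the
results, and Section~\ref{sec:conclusion} discusses their limits. Complete
proofs are in Supplementary Material~\ref{sec:proofs}.

Throughout, $\delta_x$ is the point mass at $x$, $f\sharp\mu$ is the image of
$\mu$ under $f$, and $\Delta^K$ is the set of probability vectors of length
$K$. For a compact metrizable space $E$, we write $C(E)$ for the continuous
real functions with the uniform norm, and $\PP(E)$ for the Borel probability
measures with the topology of weak convergence, denoted by $\Rightarrow$. We
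fix $p\geq1$, a learning rate $w>0$, and a ball
$B=\{x\in\RR^d:\|x\|_2\leq r\}$ of diameter $D=2r>0$.

\section{Background}
\label{sec:background}

Let $\theta$ be uniform on the unit sphere of $\RR^d$. Write $\theta\sharp G$
for the image of $G$ under $x\mapsto\theta^\top x$, and $Q_\mu$ for the
quantile function of a distribution $\mu$ on $\RR$. The SW distance
\citep{rabin} between $G,H\in\PP(B)$ is given by
\begin{equation}
\label{eq:SW}
\SW_p^p(G,H)=\EE_\theta\int_0^1
\big|Q_{\theta\sharp G}(t)-Q_{\theta\sharp H}(t)\big|^p\,\mathrm{d}t .
\end{equation}
This is an $L^p$ distance between functions bounded by $r$, so $\SW_p$
satisfies the triangle inequality and is at most $D$. An SWB \citep{bonneel}
of $F_1,\ldots,F_K\in\PP(B)$ with weights $\pi\in\Delta^K$ is any minimizer of
$H\mapsto\sum_k\pi_k\SW_p^p(H,F_k)$. As in the theorems of \citet{nnm}, the
minimum is taken over $\PP(B)$.

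Beyond elementary analysis and probability, the proofs of the theorems use
three facts.
\begin{enumerate}
\item[(F1)] If $E$ is compact and metrizable, then so is $\PP(E)$, and $C(E)$
is separable.
\item[(F2)] If $\mu_m\Rightarrow\mu$ on $\RR$, then
$Q_{\mu_m}(t)\to Q_\mu(t)$ for all but countably many $t\in(0,1)$
\citep[Lemma~21.2]{vdv}.
\item[(F3)] The average of $m$ independent $[-1,1]$-valued variables differs
from its mean by more than $t>0$ with probability at most $2e^{-mt^2/2}$
\citep{hoeffding}.
\end{enumerate}

\section{Bayesian Multiple Distribution-Distribution Regression}
\label{sec:MDDR}

\subsection{Model}

A \emph{unit} is a tuple $z=(F_1,\ldots,F_K,G)$ of predictor distributions
$F_k$ on $\RR^{h_k}$ and a response distribution $G$ on $\RR^d$. The true law
of a unit is $P$. The parameter $\vt=(\phi,\pi)$ ranges over
$\Theta=\Phi\times\Delta^K$, where $\Phi=\Phi_1\times\cdots\times\Phi_K$ and
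$\phi_k$ indexes a regression function $f_{k,\phi_k}:\RR^{h_k}\to\RR^d$. The
metric on $\Theta$ is $\rho(\vt,\vt')=\|\phi-\phi'\|_p+\|\pi-\pi'\|_p$. For a
candidate fit $H\in\PP(B)$, the barycenter objective and the loss are
\[
J(\vt,z,H)=\sum_{k=1}^K\pi_k\,\SW_p^p(H,f_{k,\phi_k}\sharp F_k),
\qquad
L(z,H)=\SW_p^p(H,G).
\]

At stage $N$ we observe units $z_{N1},\ldots,z_{NN}$. The double index allows
the observation of a unit to change with $N$, as it does when more samples are
drawn. Let $H_{Ni}(\vt)$ be a minimizer of $J(\vt,z_{Ni},\cdot)$ over
$\PP(B)$. Given a prior probability measure $\Pi$ on $\Theta$, the empirical
risk and the generalized posterior are
\begin{equation}
\label{eq:posterior}
R_N(\vt)=\frac1N\sum_{i=1}^N L\big(z_{Ni},H_{Ni}(\vt)\big),
\qquad
\Pi_N(\mathrm{d}\vt)\propto e^{-wNR_N(\vt)}\,\Pi(\mathrm{d}\vt).
\end{equation}
Ties between minimizers may be broken in any way that leaves $R_N$ Borel in
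$\vt$, which is needed for \eqref{eq:posterior} to make sense.

\subsection{Likelihood Sample Complexity and Posterior Consistency}

The first result concerns a single likelihood factor. The consistency theorems
do not depend on it.

\begin{theorem}
\label{theorem:sample}
Let $F_1,\ldots,F_K,G\in\PP(B)$, fix weights $\pi\in\Delta^K$, and let
$\bar F$ be an SWB of the $F_k$. Suppose that, for some $\kappa>0$,
\begin{equation}
\label{eq:stability}
\SW_p^p(\bar F,\bar F')\leq\kappa\sum_{k=1}^K\pi_k\SW_p(F_k,F_k')
\end{equation}
whenever $\bar F'$ is an SWB of $F_1',\ldots,F_K'\in\PP(B)$. Let $\hat F_k$
and $\hat G$ be empirical distributions of at least $n$ i.i.d.\ draws from
$F_k$ and $G$, and let $\hat H$ be an SWB of the $\hat F_k$. Then
\[
\EE\Big|e^{-w\SW_p^p(\bar F,G)}-e^{-w\SW_p^p(\hat H,\hat G)}\Big|
\leq wpD^{p-1}\big\{(\kappa D)^{1/p}+D\big\}\,(4n)^{-1/(2p^2)} .
\]
\end{theorem}

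This is Theorem~1 of \citet{nnm}, with their numerical factor
$\sqrt{\pi/2}\approx1.25$ replaced by $4^{-1/(2p^2)}<1$. See Supplementary
Material~\ref{subsec:proof:sample} for the proof.

For consistency we adopt the three assumptions of \citet{nnm}.

\begin{assumption}[Compactness]
\label{assumption:compact}
$\Phi$, and hence $\Theta$, is compact.
\end{assumption}

\begin{assumption}[Regularity]
\label{assumption:regular}
For some compact sets $\XX_k\subset\RR^{h_k}$, the support of $P$ lies in
\[
\ZZ=\PP(\XX_1)\times\cdots\times\PP(\XX_K)\times\PP(B),
\]
and each $(\phi_k,x)\mapsto f_{k,\phi_k}(x)$ is a continuous map from
$\Phi_k\times\XX_k$ to $B$. For $\vt\in\Theta$ and $z\in\supp(P)$, the
function $J(\vt,z,\cdot)$ has exactly one minimizer $\Gt(\vt,z)$ in $\PP(B)$.
\end{assumption}

The population risk and its set of minimizers are
\[
R(\vt)=\int L\big(z,\Gt(\vt,z)\big)\,P(\mathrm{d}z),
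\qquad
\Theta_0=\argmin_{\vt\in\Theta}R(\vt).
\]
Supplementary Material~\ref{subsec:preliminaries} checks that $R$ is well
defined and that $\Theta_0$ is non-empty. It may contain many points.

\begin{assumption}[Prior positivity]
\label{assumption:prior}
There is $\vt_0\in\Theta_0$ such that every ball
$U(t)=\{\vt\in\Theta:\rho(\vt,\vt_0)<t\}$, $t>0$, has $\Pi(U(t))>0$.
\end{assumption}

For $\epsilon>0$, put
$S_\epsilon=\{\vt\in\Theta:\rho(\vt,\Theta_0)\geq\epsilon\}$. The following
statement involves no randomness.

\begin{theorem}
\label{theorem:deterministic}
Let Assumptions~\ref{assumption:compact}--\ref{assumption:prior} hold, and let
$z_{Ni}\in\ZZ$ be any array such that
\begin{equation}
\label{eq:weak}
P_N:=\frac1N\sum_{i=1}^N\delta_{z_{Ni}}\Rightarrow P .
\end{equation}
Then $\limsup_{N\to\infty}N^{-1}\log\Pi_N(S_\epsilon)<0$ for every
$\epsilon>0$.
\end{theorem}

The proof is in Supplementary Material~\ref{subsec:proof:deterministic}. The
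observed units need not lie in $\supp(P)$, and their barycenters need not be
unique. Consistency therefore reduces to \eqref{eq:weak}, a condition that
mentions neither the parameter nor the barycenter.

\begin{theorem}
\label{theorem:consistency}
Let Assumptions~\ref{assumption:compact}--\ref{assumption:prior} hold, and let
$Z_1,Z_2,\ldots$ be i.i.d.\ with law $P$. Consider either observation scheme:
\begin{enumerate}
\item[(a)] $z_{Ni}=Z_i$;
\item[(b)] $z_{Ni}$ is obtained by replacing each distribution in $Z_i$ by the
empirical distribution of $n_N$ conditionally i.i.d.\ draws from it. The units
with their draws are i.i.d.\ across $i$, and $n_N\to\infty$ at any rate.
\end{enumerate}
Then, almost surely, $\Pi_N(S_\epsilon)\to0$ exponentially fast for every
$\epsilon>0$.
\end{theorem}

Parts (a) and (b) give Theorems~2 and~3 of \citet{nnm}. They are proved in
Supplementary Material~\ref{subsec:proof:consistency}. The exceptional null
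event is the one on which \eqref{eq:weak} fails, so it does not depend on the
prior, the learning rate or the tie-breaking. In (b), the draws may be reused
or renewed as $N$ grows.

\begin{remark}
\label{remark:jump}
Assumption~\ref{assumption:regular} does not make the fit continuous in scheme
(b). Take $p=1$, $K=2$, identity regression functions, and $F_1=F_2$ on
$\supp(P)$. On the support, the unique SWB is $F_1$. For empirical
distributions $\hat F_1\neq\hat F_2$, the triangle inequality shows that the
SWB is $\hat F_1$ when $\pi_1>1/2$ and $\hat F_2$ when $\pi_1<1/2$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Posterior consistency for MDDR follows from two observations: being a
barycenter is a closed condition, and the empirical measure of the observed
units converges weakly. The convergence of risks that we extract from them
(Lemma~\ref{lemma:risk}) is equivalent to uniform convergence on $\Theta$. The
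saving is that one weak limit yields it for both observation schemes. The same
limit also accommodates barycenters computed with a vanishing optimization
error (Remark~\ref{remark:approximate}).

The argument keeps the compactness and uniqueness assumptions of the original
theorems. It gives no rate at which $\epsilon$ may shrink with $N$, and it
does not show that any particular numerical solver has a vanishing
optimization error.

\appendix
\bigskip
\begin{center}{\Large Supplementary Materials}\end{center}

\section{Proofs}
\label{sec:proofs}

\subsection{Preliminaries}
\label{subsec:preliminaries}

Let Assumptions~\ref{assumption:compact} and~\ref{assumption:regular} hold.
The space $\Theta\times\ZZ\times\PP(B)$ is compact and metrizable by (F1). We
check that $J$ and $L$ are continuous on it. Weak convergence passes to
projections, so (F2) and bounded convergence in \eqref{eq:SW} show that
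$\SW_p^p$ is continuous on $\PP(B)^2$. Next, let $\psi_m\to\psi$ in $\Phi_k$
and $\mu_m\Rightarrow\mu$ in $\PP(\XX_k)$. For $g\in C(B)$, uniform continuity
on $\Phi_k\times\XX_k$ gives $g\circ f_{k,\psi_m}\to g\circ f_{k,\psi}$
uniformly on $\XX_k$. Hence
$f_{k,\psi_m}\sharp\mu_m\Rightarrow f_{k,\psi}\sharp\mu$, and the continuity
of $J$ and $L$ follows.

In particular, barycenters exist, and the set
\begin{equation}
\label{eq:Gamma}
\Gamma=\big\{(\vt,z,H):\ J(\vt,z,H)\leq J(\vt,z,H')
\text{ for all }H'\in\PP(B)\big\}
\end{equation}
is compact, being an intersection of closed sets.

This also justifies the definitions of $R$ and $\Theta_0$. The graph of $\Gt$
is the compact set $\Gamma\cap\{z\in\supp(P)\}$. The preimage of a closed set
under $\Gt$ is thus the projection of a compact set, so $\Gt$ is continuous.
Therefore $R$ is well defined, is continuous by bounded convergence, and
attains its minimum.

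\subsection{Proof of Theorem~\ref{theorem:sample}}
\label{subsec:proof:sample}

We use a standard variance bound \citep[see][Section~3]{bobkov}. Let
$\hat\mu$ be the empirical distribution of at least $n$ i.i.d.\ draws from
$\mu\in\PP(B)$. The area between two quantile functions equals the area
between the corresponding distribution functions. Since $a^p\leq D^{p-1}a$ for
$a\in[0,D]$, \eqref{eq:SW} gives
\[
\SW_p^p(\mu,\hat\mu)\leq D^{p-1}\,\EE_\theta\int_{-r}^{r}
\big|(\hat\mu-\mu)\{x:\theta^\top x\leq t\}\big|\,\mathrm{d}t .
\]
Inside the absolute value is a centered binomial proportion, whose variance is
at most $1/(4n)$. Thus $\EE\,\SW_p^p(\mu,\hat\mu)\leq D^p(4n)^{-1/2}$, and by
Jensen's inequality
\begin{equation}
\label{eq:rate}
\EE\,\SW_p(\mu,\hat\mu)\leq D(4n)^{-1/(2p)} .
\end{equation}
The function $a\mapsto e^{-wa^p}$ is $wpD^{p-1}$-Lipschitz on $[0,D]$. By the
triangle inequality and \eqref{eq:stability}, the absolute difference in the
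theorem is at most
\[
wpD^{p-1}\bigg\{\Big(\kappa\sum_{k=1}^K\pi_k\SW_p(F_k,\hat F_k)\Big)^{1/p}
+\SW_p(G,\hat G)\bigg\}.
\]
By Jensen's inequality and \eqref{eq:rate}, the expression in braces has
expectation at most $(\kappa D)^{1/p}(4n)^{-1/(2p^2)}+D(4n)^{-1/(2p)}$. The
theorem follows because $p\geq1$. \qed

\subsection{Proof of Theorem~\ref{theorem:deterministic}}
\label{subsec:proof:deterministic}

\begin{lemma}
\label{lemma:risk}
In the setting of Theorem~\ref{theorem:deterministic}, if $\vt_N\to\vt_*$
along a subsequence, then $R_N(\vt_N)\to R(\vt_*)$ along that subsequence.
\end{lemma}

\begin{proof}
We have $R_N(\vt_N)=\int L\,\mathrm{d}M_N$, where
\[
M_N=\frac1N\sum_{i=1}^N\delta_{(\vt_N,\;z_{Ni},\;H_{Ni}(\vt_N))}\in\PP(\Gamma).
\]
Since $\PP(\Gamma)$ is compact and $L$ is continuous, it suffices to show that
$\int L\,\mathrm{d}M=R(\vt_*)$ for every limit point $M$ of $M_N$ along the
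subsequence. The $(\vt,z)$-marginal of $M_N$ is $\delta_{\vt_N}\otimes P_N$,
so by \eqref{eq:weak} that of $M$ is $\delta_{\vt_*}\otimes P$. Hence
$M$-almost every $(\vt,z,H)\in\Gamma$ has $\vt=\vt_*$ and $z\in\supp(P)$. For
such a point, uniqueness forces $H=\Gt(\vt_*,z)$. Therefore
$\int L\,\mathrm{d}M=\int L(z,\Gt(\vt_*,z))\,P(\mathrm{d}z)=R(\vt_*)$.
\end{proof}

To prove the theorem, we may assume that $\Pi(S_\epsilon)>0$, since otherwise
$\Pi_N(S_\epsilon)=0$. By Assumption~\ref{assumption:prior}, we can let
$t_N\to0$ so slowly that $\Pi(U(t_N))\geq1/N$ for all $N$. Choose
$\vt_N\in S_\epsilon$ at which $e^{-wNR_N}$ is at least its $\Pi$-average over
$S_\epsilon$, and $\vt_N'\in U(t_N)$ at which it is at most its $\Pi$-average
over $U(t_N)$. Then
\[
\Pi_N(S_\epsilon)\leq
\frac{\int_{S_\epsilon}e^{-wNR_N}\,\mathrm{d}\Pi}
     {\int_{U(t_N)}e^{-wNR_N}\,\mathrm{d}\Pi}
\leq N\exp\big\{-wN\,[R_N(\vt_N)-R_N(\vt_N')]\big\}.
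\]
Take a subsequence along which $N^{-1}\log\Pi_N(S_\epsilon)$ tends to its
upper limit and $\vt_N$ tends to a point $\vt_*$ of the compact set
$S_\epsilon$. Since $\vt_N'\to\vt_0$, Lemma~\ref{lemma:risk} applies to both
sequences and gives
\[
\limsup_{N\to\infty}\frac1N\log\Pi_N(S_\epsilon)
\leq-w\,[R(\vt_*)-R(\vt_0)].
\]
The right-hand side is negative, because $\vt_0\in\Theta_0$ and
$\vt_*\notin\Theta_0$. \qed

\subsection{Proof of Theorem~\ref{theorem:consistency}}
\label{subsec:proof:consistency}

By Theorem~\ref{theorem:deterministic}, we need only show that \eqref{eq:weak}
holds almost surely. One lemma serves both within and across units.

\begin{lemma}
\label{lemma:empirical}
Let $E$ be compact and metrizable, and let $\mu_m\Rightarrow\mu$ in $\PP(E)$.
For each $m$, let $X_{m1},\ldots,X_{mm}$ be i.i.d.\ with law $\mu_m$, with
arbitrary dependence between different values of $m$. Then
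$m^{-1}\sum_j\delta_{X_{mj}}\Rightarrow\mu$ almost surely.
\end{lemma}

\begin{proof}
Let $g\in C(E)$ with $|g|\leq1$. The bound in (F3) is summable in $m$ for each
$t>0$, so the Borel--Cantelli lemma gives
$m^{-1}\sum_jg(X_{mj})-\int g\,\mathrm{d}\mu_m\to0$ almost surely. Hence
$m^{-1}\sum_jg(X_{mj})\to\int g\,\mathrm{d}\mu$ almost surely. Outside one
null event, this holds for a countable dense subset of the unit ball of
$C(E)$, and so for the whole ball by uniform approximation.
\end{proof}

In both schemes, $z_{N1},\ldots,z_{NN}$ are i.i.d.\ with some law
$\mu_N\in\PP(\ZZ)$. By Lemma~\ref{lemma:empirical} with $E=\ZZ$, it is enough
to check that $\mu_N\Rightarrow P$. In (a), $\mu_N=P$. In (b), condition on
$Z_1=z$. Lemma~\ref{lemma:empirical}, with $E=\XX_k$ or $E=B$ and a constant
sequence of laws, shows that each coordinate of $z_{N1}$ converges in
probability to the corresponding coordinate of $z$, because $n_N\to\infty$.
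Thus $\EE[g(z_{N1})\mid Z_1=z]\to g(z)$ for every $g\in C(\ZZ)$. Integrating
with respect to $P$ and using bounded convergence gives $\mu_N\Rightarrow P$.
\qed

\begin{remark}
\label{remark:approximate}
Theorems~\ref{theorem:deterministic} and~\ref{theorem:consistency} remain true
if every $H_{Ni}(\vt)\in\PP(B)$ minimizes $J(\vt,z_{Ni},\cdot)$ only up to an
error $\eta_N\to0$. Let $\Gamma_\eta$ be the compact set obtained by adding
$\eta$ to the right-hand side of the inequality in \eqref{eq:Gamma}. For each
$\eta>0$, the measures $M_N$ in Lemma~\ref{lemma:risk} eventually lie in the
compact set $\PP(\Gamma_\eta)$. Their limit points are therefore carried by
$\bigcap_{j\geq1}\Gamma_{1/j}=\Gamma$, and the rest of the proof is unchanged.
\end{remark}

\end{document}
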